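\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{topsep=4pt,itemsep=2pt,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{informaltheorem}{Theorem (informal)}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\tr}{\widetilde r}
\newcommand{\hr}{\widehat r}
\DeclareMathOperator{\Round}{Round}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{\bfseries A Short Proof of Square-Root Regret for Adversarial
Multiplayer Bandits without Collision Information or Shared Randomness}
\author{Claude}
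\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ cooperating players choose among $K>m$ arms for $T$ rounds,
that players on the same arm earn nothing, and that each player sees only its
own earnings. Gan~\cite{gan} proved that private randomness suffices for regret
$O(m^{3/2}\sqrt{KT}\log^2(KmT))$ against every oblivious adversary. The strategy
runs in polynomial time from a fixed public table, and a random table works with
probability $1-O(1/(KmT))$.

We give a short, self-contained proof of this theorem in full. It keeps Gan's
architecture and makes three changes. (i)~The learner freezes its entire
sampling plan between random refresh times. Its analysis rests on one
unconditional identity, which remains true when observations are lost
adaptively, so no delayed update has to be reconstructed. (ii)~The players do
not agree on when a conversation ends. They attend it less and less often, under
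one rule that needs no acknowledgments. (iii)~During initialization, a single
urn both finds arms on which the players can signal and decides when to stop.
\end{abstract}

\section{Introduction}

Several radios share a band of channels whose quality varies unpredictably. Two
radios on one channel ruin each other's transmissions, and a radio whose
transmission fails is not told why. The radios have no side channel and no
common secret. How close can they come to the throughput of the best fixed
allocation?

This is the adversarial multiplayer bandit problem without collision
information. Bubeck, Li, Peres and Sellke~\cite{blps} obtained regret
$\widetilde O(mK^{3/2}T^{1-1/(2m)})$ and conjectured a lower bound of order
$T^{2/3}$. Gan~\cite{gan} disproved the conjecture with the following result.

\begin{informaltheorem}
Using only private randomness and their own rewards, $m$ players on $K>m$ arms
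can guarantee expected regret $O(m^{3/2}\sqrt{KT}\log^2(KmT))$ against every
oblivious adversary.
\end{informaltheorem}

Gan's proof, the only one we know of, is long. Most of it is spent making the
players simulate a centralized learner exactly while their messages suffer
unbounded delays. We prove the same theorem with a learner that needs no such
care. Table~\ref{tab:compare} compares the two arguments. The only results we
use without proof are the Chernoff and Hoeffding inequalities.

\begin{table}[t]
\centering\small
\begin{tabularx}{\linewidth}{@{}lYY@{}}
\toprule
Task & Gan~\cite{gan} & This paper\\
\midrule
Moving rarely & Conditional law of the slow set, maintained by anchors, sparse
recording and queues & Dependent rounding and the identity~\eqref{eq:mean}\\
Handling delays & Replay of logged observations, a deferred sampling law and an
exact coupling & Disturbed observations count as zero\\
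Ending a conversation & Confirmations, release tests and an auxiliary arm & One
attendance rule, the same for all players\\
Initialization & Multiplicative weights at every follower, multicast to a list
and a launch monitor & One urn and one random guess\\
\bottomrule
\end{tabularx}
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\subsection{Model and main result}

Fix integers $2\le m<K$ and $T\ge1$, and let $[q]=\{1,\dots,q\}$. Player $0$ is
the \emph{coordinator} and players $1,\dots,m-1$ are the \emph{followers}. Each
player knows its label, $K,m,T$, the current round and a fixed public table.
Rewards $r_t(a)\in[0,1]$ are chosen before play begins. In round $t$, player $i$
selects an arm $A_{i,t}\in[K]$, using its own history and private randomness,
and observes only
\[
 Y_{i,t}=r_t(A_{i,t})\,\ind\{A_{k,t}\ne A_{i,t}\text{ for all }k\ne i\}.
\]
Let $\cS$ be the family of $m$-subsets of $[K]$. Write
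$x(S)=\sum_{a\in S}x(a)$ and $Y_t=\sum_iY_{i,t}$. The regret is
\[
 R_T(r)=\max_{S\in\cS}\sum_{t=1}^Tr_t(S)-\E\sum_{t=1}^TY_t ,
\]
where only the private randomness is averaged. Put $N=2Km(T+1)$ and
$b_N=\lceil\log_2(N+1)\rceil$.

\begin{theorem}[Main result; {\cite[Theorem~1]{gan}}]\label{thm:main}
For all $2\le m<K$ and $T\ge1$ there are a strategy profile and an explicit
distribution on tables such that, with probability at least $1-2/N$ over the
table,
\[
 R_T(r)\le C\,m^{3/2}\sqrt{KT}\,b_N^2
 \qquad\text{simultaneously for all }r\in[0,1]^{T\times K}.
\]
Here $C$ is an absolute constant. Drawing the table and running the strategy
require polynomially many exact arithmetic operations and uniform draws in
$K,m,T$.
\end{theorem}

\paragraph{Remarks.}
\begin{enumerate}[label=(\arabic*)]
\item \emph{The adversary may know the table}, since one table serves all reward
matrices at once.
\item \emph{The polynomial is not optimized.} Our table has $O(N^{11})$ entries.
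A separate proposition in~\cite{gan} gives smaller exponents for space and time,
which we do not recover.
\end{enumerate}

\subsection{Why a short proof is possible}

Followers must change arms rarely, because every change has to be communicated.
Let $x_t\in[0,1]^K$ list the probabilities with which a centralized learner
would like to play the arms, and let $y_t$ list those actually used. Keep
$y_{t+1}=y_t$ with probability $1-h$. With probability $h$, choose a new vector
whose mean is the extrapolation $x_t+(x_{t+1}-x_t)/h$. Then $\E y_t=\E x_t$ for
all $t$, \emph{however $x_t$ depends on the past}. Since the true rewards are
fixed, $y_t$ and $x_t$ earn the same expected reward.

Gan applies such a step to the followers' arms and lets the coordinator's
distribution change in every round. This calls for the conditional law of the
followers' arms given the reward estimates, which must then be protected from
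the effects of communication. We freeze the coordinator's distribution as well.
Only means matter, so communication may destroy observations in any adaptive
way. The price is twice the destroyed reward.

\paragraph{Ending a conversation.}
A player who stops talking and settles on an arm hides that arm from the others,
who may then never find out that the conversation is over. This resembles the
coordinated attack problem~\cite{hm}. We let each round carry a shared uniform
number $V_t$. A player attends the round unless it has evidence that the reward
elapsed since the conversation began is at least of order $mK(\log N)/V_t$. It
gathers this evidence in rounds with much smaller $V$, which everybody still
attends. Attendance decays harmonically, at the cost of one logarithmic factor.

\subsection{Related work}

\paragraph{Multiplayer bandits.}
With collision information, adversarial rewards were studied
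in~\cite{alatur,blps}. Without it, Shi and Shen~\cite{shishen} used coded
collisions under restrictions on the zero rewards. For stochastic rewards
see~\cite{lugosi,huang}.

\paragraph{Ideas that we reuse.}
From Gan~\cite{gan} we take the cycle of reports and assignments, the shared
refresh coin with its residual law, signalling by hash-controlled collisions,
and the principle of charging communication to elapsed reward. The two-way
handshake of Section~\ref{sec:init}, its list-size bound, and launching without
acknowledgments also come from~\cite{gan}. The division into slow and fast
players appears in~\cite{blps} and builds on the shrinking
dartboard~\cite{geulen}. Replacing shared randomness by a short index goes back
to Ahlswede~\cite{ahlswede} and Newman~\cite{newman}, and is used
in~\cite{blps,gan}. Our potential argument is that of Exp3~\cite{auer}.
Lemma~\ref{lem:round} is pipage or dependent rounding~\cite{ageev,gandhi} with a
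lower barrier; Uchiya, Nakamura and Kudo~\cite{uchiya} used dependent rounding
for bandits with multiple plays. Estimating a count from random levels is in the
spirit of probabilistic counting~\cite{fm}, and our urn is a P\'olya-type
reinforcement scheme.

\section{Overview of the strategy and of the proof}\label{sec:overview}

\paragraph{Conventions.}
Logarithms are natural unless a base is shown, vector inequalities are
coordinatewise, and arms are added modulo $K$. Put
\[
 L=48b_N,\qquad M=N^5,\qquad h=1/\bigl\lceil\sqrt{KT/m}\,\bigr\rceil .
\]
Then $L\ge240$, $2^{-L}\le N^{-48}$ and $e^{-L}\le N^{-60}$. If $T<mKL^2$, the
players stay on distinct fixed arms and have regret at most
$mT\le m^{3/2}\sqrt{KT}L$. We therefore assume $T\ge mKL^2$, which gives
$Kh\le1/2$ and $hT\ge1$.

We need two standard tail bounds~\cite{hoeffding}. A sum $X$ of independent
indicators satisfies
\begin{equation}\label{eq:chernoff}
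 \Pr(X\ge L)\le e^{-L/6}\ \text{ if }\E X\le L/2,\qquad
 \Pr(X<L)\le e^{-L/6}\ \text{ if }\E X\ge2L ,
\end{equation}
and $e^{-L/6}\le N^{-10}$. An average $\bar X$ of $M$ independent variables in
$[0,1]$ satisfies
\begin{equation}\label{eq:hoeffding}
 \Pr(\bar X>\E\bar X+N^{-2})\le e^{-2MN^{-4}}=e^{-2N}.
\end{equation}
We also use $e^v\le1+v+v^2\le1+2v$ for $v\in[0,1]$.

\subsection{Binary rewards suffice}\label{sec:binary}

Let each player replace every observation $Y$ by a private Bernoulli$(Y)$ bit.
Each entry of $r$ is observed by at most one player. The actions therefore have
the same law as against a random binary matrix $r'$ with independent entries and
mean $r$. The expected total reward is also the same, because $r'_t$ is
independent of the actions in round $t$. Since
$\max_S\sum_tr_t(S)\le\E\max_S\sum_tr'_t(S)$, we get $R_T(r)\le\E R_T(r')$.
\emph{From now on all rewards are $0$ or $1$.}

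\subsection{Putting it together}

The table contains a code and $M$ independent random schedules. The coordinator
privately picks $J\in[M]$ and uses the code to teach $J$ to the followers.
Schedule $J$ cuts the remaining time into about $hT$ epochs. In each epoch the
followers report their earnings, the coordinator replies with new arms, and the
conversation fades out. Table~\ref{tab:budget} lists the costs. Our choice of
$h$ balances the first two.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Source & Expected cost & Formal result\\
\midrule
Learning & $O(m^2L^2/h+mKhT)$ & Proposition~\ref{prop:learn}\\
Communication & $O(mKL^2)$ per epoch & Proposition~\ref{prop:shared}\\
Initialization & $O(m\sqrt{KT}L^2)$ & Proposition~\ref{prop:init}\\
Fixing the table & $O(1)$ & Section~\ref{sec:main}\\
\bottomrule
\end{tabular}
\caption{The regret budget.}
\label{tab:budget}
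\end{table}

\paragraph{Organization.}
Section~\ref{sec:learner} analyzes a centralized learner.
Section~\ref{sec:comm} implements it with a shared schedule, and
Section~\ref{sec:init} shows how the players acquire one.
Section~\ref{sec:main} fixes the table, and Section~\ref{sec:complexity} counts
operations.

\section{The slow--fast learner}\label{sec:learner}

In this section one learner picks a set $S_t\in\cS$ in each round, against a
fixed matrix $r$. Just before $S_t$ is drawn, an environment picks a
\emph{masked reward} $\tr_t\in\{0,1\}^K$ with $\tr_t\le r_t$. It may use its own
randomness and everything that has happened so far, including the learner's
state. The learner earns and observes $\tr_t(a)$ for $a\in S_t$. Let $\cF_t$ be
the history up to and including the choice of $\tr_t$.

\subsection{Plans with one fast arm}

Let $P=\{x\in[0,1]^K:\sum_ax(a)=m\}$. A \emph{plan} is a vector $y\in P$
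together with a set $U$ of $m-1$ \emph{slow arms} on which $y$ equals $1$. The
other coordinates of $y$ sum to $1$. To play the plan, take $U$ and one
\emph{fast arm} drawn with these probabilities. Each arm $a$ is then played with
probability $y(a)$.

\begin{lemma}[Rounding]\label{lem:round}
For every $z\in P$ one can sample a plan $y=\Round(z)$ with $\E y=z$ and
$y\ge z/m$.
\end{lemma}
\begin{proof}
Start from $y=z$, and call $a$ loose if $z(a)/m<y(a)<1$. While two coordinates
are loose, consider the segment obtained by moving mass between them subject to
$z/m\le y\le1$. Jump to one of its endpoints, with the probabilities that
preserve the mean. Each jump reduces the number of loose coordinates.

At the end at most one coordinate is loose, and it is less than $1$. The
coordinates at their lower bounds sum to at most $\sum_az(a)/m=1$. If $k$
coordinates equal $1$, it follows that $m<k+2$, so $k\ge m-1$. Let $U$ consist
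of the first $m-1$ of them.
\end{proof}

\subsection{Infrequent refreshes}

Put $\eta=\log(1+h/(mL))$, so that $h/(2mL)\le\eta\le h/(mL)$. From the
estimates $\hr_t$ specified below, define the scores $G_t=\sum_{t'<t}\hr_{t'}$
and
\[
 Z_t=\sum_{S\in\cS}e^{\eta G_t(S)},\qquad
 Q_t(S)=\frac{e^{\eta G_t(S)}}{Z_t},\qquad
 x_t(a)=\sum_{S\ni a}Q_t(S),\qquad
 z_t=x_t+\frac{x_{t+1}-x_t}{h}.
\]
For $x\in P$ write $\bar x=(1-Kh)x+mh\ind$. This is a mixture of $x$ and
$(m/K)\ind$, so it lies in $P$. It satisfies $\bar x\ge x/2$ and $\bar x\ge mh$.

The learner starts with the plan $y_1=\Round(\bar x_1)$. In round $t$ it does
the following, with fresh randomness for each draw.
\begin{enumerate}
\item Play the plan $y_t$, obtaining $S_t=U_t\cup\{f_t\}$ with fast arm $f_t$.
\item Draw $\xi_t$ uniformly from $[0,1)$ and set
$\hr_t(a)=\tr_t(a)\,\ind\{a\in S_t\}\,\lfloor\xi_t+1/y_t(a)\rfloor$.
\item Draw $B_t\sim\mathrm{Bernoulli}(h)$. If $B_t=0$, keep the plan. If
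$B_t=1$, start a new \emph{epoch} in round $t+1$ with
$y_{t+1}=\Round(\bar z_t)$. (If $z_t\notin P$, use $x_{t+1}$ in its place.)
\end{enumerate}
The only purpose of $\xi_t$ is to keep the scores integral. On slow arms
$\hr_t=\tr_t$. Lemma~\ref{lem:round} gives $y_t\ge h$, so
\begin{equation}\label{eq:est}
 \E[\hr_t\mid\cF_t]=\tr_t,\qquad
 0\le\hr_t(a)\le\frac2{y_t(a)}\le\frac2h,\qquad
 \eta\,\hr_t(S)\le1\quad(S\in\cS).
\end{equation}
Let $s(t)$ be the first round of the epoch containing $t$. Say that round $t$
has \emph{large drift} if $G_t(a)-G_{s(t)}(a)>L/h$ for some arm $a$.

\begin{lemma}[Drift]\label{lem:drift}
The probability that some round has large drift is at most $N^{-2}$.
\end{lemma}
\begin{proof}
Fix $a$ and let $W_t=\exp\bigl(h(G_t(a)-G_{s(t)}(a))/4\bigr)$.
By~\eqref{eq:est}, $\E[e^{h\hr_t(a)/4}\mid\cF_t]\le1+h/2$. Since $W_{t+1}=1$
when $B_t=1$,
\[
 \E W_{t+1}\le h+(1-h)(1+h/2)\,\E W_t\le h+(1-h/2)\,\E W_t .
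\]
Hence $\E W_t\le2$ for all $t$. Markov's inequality and a union bound give
probability at most $2KTe^{-L/4}\le N^{-2}$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Suppose that $\tr_t=0$ in every round with large drift. Then $z_t\in P$ in every
round, and $x_t\le11m\,y_t$ whenever $\tr_t\ne0$.
\end{lemma}
\begin{proof}
We show by induction that also $y_t\ge x_{s(t)}/(4m)$. This holds for $t=1$ by
Lemma~\ref{lem:round}. Assume it for $t$.

If $\tr_t\ne0$, the drift is not large, so $\eta G_t(S)\le\eta G_{s(t)}(S)+1$
for all $S\in\cS$. As $Z_t\ge Z_{s(t)}$, we get $Q_t\le eQ_{s(t)}$. Hence
$x_t\le ex_{s(t)}\le11m\,y_t$, and
\[
 \langle x_t,\hr_t\rangle\le(m-1)+2x_t(f_t)/y_t(f_t)\le23m .
\]
If $\tr_t=0$, then $\langle x_t,\hr_t\rangle=0$. In both cases
\[
 \frac{Z_{t+1}}{Z_t}=\sum_SQ_t(S)e^{\eta\hr_t(S)}
 \le1+2\eta\langle x_t,\hr_t\rangle\le1+\frac{46h}L\le1+\frac h2 .
\]
Scores never decrease, so $Q_t\le(1+h/2)Q_{t+1}$. Consequently
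\[
 \rho_t:=\frac{Q_{t+1}-(1-h)Q_t}{h}\ge\frac{Q_{t+1}}2 .
\]
Thus $\rho_t$ is a probability law on $\cS$, and its vector of marginals is
$z_t$. This shows $z_t\in P$ and $z_t\ge x_{t+1}/2$. If a new epoch starts, then
$y_{t+1}\ge\bar z_t/m\ge x_{t+1}/(4m)$. Otherwise neither side of the inductive
inequality changes.
\end{proof}

\subsection{Learning bound}

\begin{proposition}[Learning from masked rewards]\label{prop:learn}
For every environment and every $S\in\cS$,
\[
 \E\sum_{t=1}^T\bigl(r_t(S)-\tr_t(S_t)-2\|r_t-\tr_t\|_1\bigr)
 \le\frac{m^2L^2}h+2mKhT+1 .
\]
\end{proposition}
\begin{proof}
Change the environment so that $\tr_t=0$ from the first round with large drift
onward. The sum lies in $[-3KT,KT]$, so by Lemma~\ref{lem:drift} its expectation
changes by at most $4KTN^{-2}\le1$. We may now apply Lemma~\ref{lem:stable}.

\emph{The plan has the right mean.} The coin $B_t$ is independent of
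$(y_t,z_t)$, so $\E y_{t+1}=(1-h)\E y_t+h\E\bar z_t$. The map $x\mapsto\bar x$
is affine, so $\bar x_{t+1}=(1-h)\bar x_t+h\bar z_t$. By induction,
\begin{equation}\label{eq:mean}
 \E y_t=\E\bar x_t\qquad\text{for all }t.
\end{equation}
Because $r_t$ is deterministic, this gives
\begin{equation}\label{eq:transfer}
 \E\langle x_t,\tr_t\rangle\le\E\langle x_t,r_t\rangle
 \le\E\langle\bar x_t,r_t\rangle+mKh=\E r_t(S_t)+mKh .
\end{equation}

\emph{Exponential weights.} By~\eqref{eq:est} and Cauchy--Schwarz,
\[
 \log\frac{Z_{t+1}}{Z_t}
 \le\eta\langle x_t,\hr_t\rangle+\eta^2m\sum_ax_t(a)\hr_t(a)^2 .
\]
Given $\cF_t$, the last sum has mean at most
$\sum_a2x_t(a)\tr_t(a)/y_t(a)\le22mK$. On the other hand,
$\log(Z_{T+1}/Z_1)\ge\eta G_{T+1}(S)-m\log K$. Summing over $t$ and taking
expectations yields
\[
 \E\sum_t\bigl(\tr_t(S)-\langle x_t,\tr_t\rangle\bigr)
 \le\frac{m\log K}\eta+22\eta m^2KT\le\frac{m^2L^2}h+mKhT .
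\]
With~\eqref{eq:transfer}, this bounds $\E\sum_t(\tr_t(S)-r_t(S_t))$ by
$m^2L^2/h+2mKhT$. Finally, $r_t$ and $\tr_t$ differ by at most
$\|r_t-\tr_t\|_1$ on each of $S$ and $S_t$.
\end{proof}

\section{Assignment and score communication}\label{sec:comm}

We now implement the learner for players who share a random schedule that is
independent of $r$.

\subsection{The protocol}\label{sec:protocol}

There are $3m-2$ \emph{lines}. Each follower has an UP line to the coordinator
and a DOWN line from the coordinator. Each of the $m$ players is also the
receiver of its own CLOCK line, which has no sender. A \emph{word} is an element
of $\cW=\{0,\dots,T\}^2$. Since $K\le T$, we may identify arm $a$ with the word
$(a,0)$.

A \emph{schedule} $\omega$ consists of the following independent variables for
each round $t$: a uniform line $\lambda_t$, a uniform arm $c_t$, a uniform
$V_t\in[0,1)$, fair bits $H_t(w)$ for $w\in\cW$, and the learner's coin $B_t$.
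Thus all players know where the epochs begin.

In each round a player either \emph{attends} or \emph{stays home}. A line is
\emph{heard} in round $t$ if it equals $\lambda_t$ and its receiver attends and
observes $1$. At the start of every epoch, the players discard their homes,
their words and their records of heard rounds. They then follow four rules.

\begin{enumerate}[label=(R\arabic*)]
\item \emph{Attendance.} A player stays home in round $t$ if it has a home and
its CLOCK line was heard in at least $L$ earlier rounds $t'$ of this epoch with
$V_{t'}\le V_t/20$. Otherwise it attends.
\item \emph{Signalling.} An attending player plays $c_t+1$, with two exceptions.
The receiver of $\lambda_t$ plays $c_t$. The sender of $\lambda_t$ plays $c_t$
unless it holds a word $w$ for this line with $H_t(w)=1$.
\item \emph{Decoding.} When an UP or DOWN line is heard for the $L$th time in
the epoch, its receiver looks for words $w$ with $H_t(w)=1$ in all these $L$
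rounds. If there is exactly one, it \emph{accepts} that word.
\item \emph{Contents.} Let $s$ be the start of the epoch, and let $\sigma_i(t)$
be the total reward earned by follower $i$ while staying home in rounds before
$t$. Throughout the epoch, follower $i$ holds the report
$(\sigma_i(s-1),\sigma_i(s))$ for its UP line. Once the coordinator has accepted
all reports, it computes the epoch's plan. From the next round it holds the
$i$th smallest slow arm for the DOWN line of follower $i$.
\end{enumerate}

A follower's \emph{home} is the arm that it accepts, and staying home means
playing that arm. It ignores a word that is not an arm. The coordinator's home
is the plan. When it stays home, it plays a fast arm $f_t$ and computes
$\hr_t(f_t)$ from its observation. It takes all its other estimates to be zero.

To compute the plan, the coordinator needs only $G_{s-1}$ and $G_s$. Let $s'$ be
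the start of the last earlier epoch in which it accepted all reports. If there
is none, it sets $G_{s-1}=G_s=0$. Otherwise, for $t\in\{s-1,s\}$, it sets
\begin{equation}\label{eq:scores}
 G_t(a)=G_{s'}(a)+
 \begin{cases}
  \sigma_i(t)-\sigma_i(s'),&\text{if $a$ was the slow arm of follower $i$ in that epoch},\\
  \sum_{s'\le t'<t}\hr_{t'}(a),&\text{otherwise, using its own estimates}.
 \end{cases}
\end{equation}
An \emph{error} occurs when a receiver accepts a word that the sender does not
hold for that line. The rules remain well defined after errors.

\subsection{Conversations fade out}

Round $t$ is a \emph{hit} of line $\lambda$ if $\lambda_t=\lambda$ and
$r_t(c_t)=1$. This has probability
\[
 \gamma_t=\frac{\|r_t\|_1}{(3m-2)K}\le1 .
\]
A line is heard only at its hits. If everyone attends, then a hit of a CLOCK
line is always heard, and a hit of another line is heard exactly when the sender
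holds a word $w$ with $H_t(w)=1$.

For an interval $I$ put $\gamma(I)=\sum_{t\in I}\gamma_t$. Call the schedule
\emph{regular} if the following hold for all intervals $I\subseteq[T]$, lines
$\lambda$ and distinct words $w,w'$. Here ``hit'' means a hit $t\in I$ of
$\lambda$.
\begin{enumerate}[label=(\alph*)]
\item Fewer than $L$ hits have $V_t\gamma(I)\le L/2$.
\item If $\gamma(I)\ge4L$, then at least $L$ hits have $V_t\gamma(I)\le2L$, and
at least $L$ hits have $H_t(w)=1$.
\item If at least $L$ hits have $H_t(w)=1$, then one of the first $L$ of them
has $H_t(w')=0$.
\end{enumerate}
The count in (a) has mean at most $L/2$, and those in (b) have mean at least
$2L$. Condition (c) fails with probability at most $2^{-L}$. There are at most
$N^6$ conditions, so by~\eqref{eq:chernoff} the schedule is regular with
probability at least $1-N^{-4}$.

Write $\Gamma_t=\sum_{s(t)\le t'<t}\gamma_{t'}$.

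\begin{lemma}[Fading out]\label{lem:fade}
On a regular schedule there are no errors, and every player stays home in every
round with $V_t\Gamma_t\ge40L$.
\end{lemma}
\begin{proof}
Fix an epoch with first round $s$.

\emph{Step 1: everyone attends if $V_t\Gamma_t\le10L$.} In this case
$V_{t'}\le V_t/20$ implies $V_{t'}\Gamma_t\le L/2$. By (a) for $I=[s,t)$, each
CLOCK line has fewer than $L$ such hits.

\emph{Step 2: the words arrive.} Let $s_1$ and $s_2$ be the first rounds of the
epoch with $\Gamma_t\ge4L$ and $\Gamma_t\ge9L$, respectively. If there is no such
round, use the round after the epoch. By Step~1 everyone attends before $s_2$.
During that time a message line is heard exactly at the hits with $H_t(w)=1$
since its sender began to hold $w$. By (c), a receiver that decodes before $s_2$
accepts the correct word.

If $s_2$ lies in the epoch, then $\gamma([s,s_1))\ge4L$ and
$\gamma([s_1,s_2))\ge9L-(4L+1)\ge4L$. By (b), all reports are accepted before
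$s_1$, and then all arms are accepted before $s_2$. Each line is decoded at most
once per epoch. So there are no errors, and everyone has a home from round $s_2$
on.

\emph{Step 3: nobody attends if $V_t\Gamma_t\ge40L$.} Here $\Gamma_t\ge40L$, so
everyone has a home. By (b) for $I=[s,t)$, each CLOCK line has at least $L$ hits
$t'\in I$ with $V_{t'}\Gamma_t\le2L$. These hits satisfy $V_{t'}\le V_t/20$.
They also satisfy $V_{t'}\Gamma_{t'}\le2L$, so by Step~1 everyone attended them,
and they were heard. Rule (R1) now keeps every player home.
\end{proof}

\subsection{Communication costs}

\begin{proposition}[Regret with a shared schedule]\label{prop:shared}
For every fixed binary $r$ and $S\in\cS$, averaging over the schedule and the
private randomness,
\[
 \E\sum_{t=1}^T\bigl(r_t(S)-Y_t\bigr)\le500\,m^{3/2}\sqrt{KT}\,L^2 .
\]
\end{proposition}
\begin{proof}
\emph{The protocol is an environment.} Run the learner of
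Section~\ref{sec:learner} beside the protocol, with the same coins $B_t$. Let
the coordinator use the learner's random numbers whenever it rounds a plan or
draws $f_t$ and $\xi_t$. Say that follower $i$ owns the $i$th smallest arm of
$U_t$, and that the coordinator owns all arms outside $U_t$. Define
$\tr_t(a)=r_t(a)$ if no error occurred before round $t$, the owner of $a$ stays
home, and no attending player plays $a$. Otherwise put $\tr_t(a)=0$. This vector
is determined before $f_t,\xi_t,B_t$ are drawn, so it is a legitimate masked
reward.

We claim that until the first error, every plan computed by the coordinator is
the learner's plan. Suppose that this has been true so far. Then the players at
home have played distinct arms of $S_t$, each observing $\tr_t$ on its arm,
while $\tr_t$ vanished on all arms whose owner attended. So the coordinator's
estimates are correct on its own arms, and a follower's earnings at home are the
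estimates on its slow arm. Moreover, nobody has had a home in an epoch in which
the coordinator did not accept all reports. Hence~\eqref{eq:scores} gives the
learner's scores, and the next computed plan is correct too. This proves the
claim. It also shows that $Y_t\ge\tr_t(S_t)$, which is trivial after an error.

\emph{Little reward is masked.} On a regular schedule, Lemma~\ref{lem:fade}
gives $\tr_t=r_t$ unless $V_t\Gamma_t<40L$. Given the coins $(B_t)$, the number
$\Gamma_t$ is fixed, so this event has probability
$\min\{1,40L/\Gamma_t\}\le41L/(1+\Gamma_t)$. Using $v\le2\log(1+v)$ on $[0,1]$
and telescoping over one epoch,
\[
 \sum_t\frac{\gamma_t}{1+\Gamma_t}
 \le2\sum_t\log\frac{1+\Gamma_t+\gamma_t}{1+\Gamma_t}\le2\log(1+T)\le L .
\]
The expected number of epochs is at most $1+hT\le2hT$, and
$\|r_t\|_1\le3mK\gamma_t$. Therefore
\[
 \E\sum_{t=1}^T\|r_t-\tr_t\|_1
 \le KTN^{-4}+3mK\cdot41L\cdot L\cdot2hT\le1+246\,mKhTL^2 .
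\]
Insert this in Proposition~\ref{prop:learn}, and use
$m^2/h\le2m^{3/2}\sqrt{KT}$ and $mKhT\le m^{3/2}\sqrt{KT}$.
\end{proof}

\section{Initialization}\label{sec:init}

The \emph{table} consists of independent schedules $\omega^1,\dots,\omega^M$ and
a \emph{code}, made of further independent fair bits
\[
 \alpha(u,t),\qquad\beta_j(u,t)\qquad(u,j\in[M],\ t\in[T]).
\]
The coordinator draws $J\in[M]$ uniformly and privately. An adversary who knows
the table can imitate any fixed signal by placing zeros. A follower therefore
sends a private random \emph{key} $u$ with the bits $\alpha$, and trusts only a
reply that uses the bits $\beta$ belonging to this key.

\subsection{The handshake and the launch}

Cut time into blocks of length $\ell=\lceil\sqrt{T/K}/L\rceil$, the last
possibly shorter. Then $\ell\le2\sqrt{T/K}/L$, and there are at most
$2L\sqrt{KT}$ blocks.

\paragraph{Followers.}
Every follower begins \emph{uninformed}. At the start of each block, an
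uninformed follower $i$ draws a uniform arm $a_i$ and a uniform key $u_i\in[M]$.
In round $t$ it plays $a_i+\alpha(u_i,t)$. Its \emph{tests} are the first $L$
rounds of the block in which it plays $a_i$ and observes $1$. If at the end of
the block it has $L$ tests, and some index $j$ has $\beta_j(u_i,t)=1$ at all of
them, it \emph{adopts} the least such $j$ and becomes informed. From the next
round it follows Section~\ref{sec:protocol} with the schedule $\omega^j$,
starting with no home and the report $(0,0)$.

\paragraph{Coordinator.}
Let $n(a)$ be the number of successes so far on arm $a$, as defined below. At
the start of each block the coordinator draws an arm $a_0$ with probability
proportional to $1+n(a_0)$. A fair coin then selects one of two modes.
\begin{itemize}
\item \emph{Count.} Play $a_0$ throughout the block. If at least $12L$ ones are
observed, record a \emph{success} on $a_0$.
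\item \emph{Reply.} Play $a_0$ until $L$ ones have been observed. Guess $u_0$
uniformly among the keys $u$ with $\alpha(u,t)=1$ in these $L$ rounds, taking
$u_0=1$ if there are none. Play $a_0+\beta_J(u_0,t)$ in each remaining round $t$
of the block.
\end{itemize}
Let $t_0$ be the last round of the block in which the total number of successes
reaches $KL^2$, or $T$ if this never happens. After $t_0$ the coordinator plays
arm $1$ until the next epoch of $\omega^J$ begins. That round is the
\emph{launch} $\tau$, with $\tau=T+1$ if there is none. From round $\tau$ on,
the coordinator follows Section~\ref{sec:protocol} with the schedule $\omega^J$,
starting from zero scores.

\subsection{A good code}

For $j\in[M]$, let $\mathcal C_j$ consist of the sets
$\{t\in[T]:t>\theta,\ \beta_j(u,t)=1\}$, for $\theta\in[T]$ and $u\in[M]$, and
their complements in $[T]$. Thus $|\mathcal C_j|\le2MT$ and
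$\varnothing\in\mathcal C_j$. In any block up to $t_0$, the set of rounds in
which the coordinator plays a given arm is the intersection of that block with a
member of $\mathcal C_J$.

Given $X\subseteq[T]$ and $j\in[M]$, call a key $u$ \emph{bad for $(X,j)$} if
one of the following holds.
\begin{enumerate}[label=(B\arabic*)]
\item $|X|\ge12L$, and either fewer than $L$ of the first $4L$ elements of $X$
have $\alpha(u,t)=1$, or fewer than $L$ of the next $8L$ have $\alpha(u,t)=0$
and $\beta_j(u,t)=1$.
\item For some $C\in\mathcal C_j$ and $j'\ne j$, the set
$\{t\in X\setminus C:\alpha(u,t)=0\}$ has at least $L$ elements, and the first
$L$ of them all have $\beta_{j'}(u,t)=1$.
\end{enumerate}

\begin{lemma}[Good codes]\label{lem:code}
With probability at least $1-1/N$ the code is \emph{good}, meaning that:
\begin{enumerate}[label=(\roman*)]
\item for any $L$ distinct rounds, fewer than $L$ keys $u$ have $\alpha(u,t)=1$
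in all of them;
\item for every $(X,j)$, the fraction of bad keys is at most $3N^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By a union bound over $L$ keys and $L$ rounds, (i) fails with probability at
most $(MT)^L2^{-L^2}\le N^{-2}$.

Fix $(X,j)$. The events (B1) are independent across $u$, and
by~\eqref{eq:chernoff} each has probability at most $2N^{-10}$. For (B2),
condition on $\alpha$ and $\beta_j$, which fixes $\mathcal C_j$. The event for
$u$ then depends only on the bits $\beta_{j'}(u,\cdot)$ with $j'\ne j$. So these
events are conditionally independent, each of probability at most
$2M^2T2^{-L}\le N^{-10}$. Apply~\eqref{eq:hoeffding} to both families. The bad
fraction exceeds $3N^{-2}$ with probability at most $2e^{-2N}$. A union bound
over $(X,j)$ gives $2^{T+1}Me^{-2N}\le N^5e^{-N}\le N^{-2}$.
\end{proof}

\subsection{Reference initialization and guarantees}

Define the \emph{reference run}, up to launch, by two changes. A follower that
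adopts any index uses the schedule $\omega^J$, and no follower accepts a word.
Let $\mathcal E$ be the event that one of the following happens in this run.
\begin{enumerate}[label=(E\arabic*)]
\item Some follower adopts an index other than $J$ by the end of round $t_0$.
\item The number of successes reaches $KL^2$, and some follower is still
uninformed after that block.
\item Rule (R3) would make some follower accept a word before launch.
\end{enumerate}
Outside $\mathcal E$, the actual and reference runs coincide before $\tau$. If
also $\tau\le T$, then in round $\tau$ all players are in the initial state of
Section~\ref{sec:protocol}, with the common schedule $\omega^J$.

\begin{proposition}[Initialization]\label{prop:init}
Fix a good code, a binary matrix $r$ and the value of $J$. Over $\omega^J$ and
the private randomness, the reference run satisfies
\[
 \Pr(\mathcal E)\le\frac1N,\qquad
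 \E\sum_{t<\tau}r_t(S)\le254\,m\sqrt{KT}\,L^2\quad(S\in\cS).
\]
\end{proposition}
\begin{proof}
In the reference run an informed follower has no home, so it always attends. Its
arm lies in $\{c_t,c_t+1\}$. This arm is determined by $\lambda_t$, $c_t$ and,
if $\lambda_t$ is an UP line, the bit $H_t(0,0)$.

In Steps 1--3 we condition on $\omega^J$ and consider only blocks up to $t_0$.
In a given block, let $X(a)$ be the set of rounds in which $r_t(a)=1$ and no
informed follower plays $a$. This set is determined before the block begins.
Call $a$ \emph{rich} in the block if $|X(a)|\ge12L$. An uninformed follower $i$
can visit $a$ only if $a_i\in\{a-1,a\}$. Any given collection of uninformed
followers avoids these two choices with probability at least
\begin{equation}\label{eq:avoid}
 (1-2/K)^{m-1}\ge(1-2/K)^{K-2}\ge e^{-2}.
\end{equation}

\emph{Step 1: wrong indices.} Fix a block and an uninformed follower $i$.
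Condition on the past, on $a_i$, and on the other followers' draws. This fixes
the set $X$ of rounds in the block where $r_t(a_i)=1$ and no other follower
plays $a_i$, and it leaves $u_i$ uniform. Whatever the coordinator does,
follower $i$ observes $1$ on $a_i$ exactly in the rounds
$\{t\in X\setminus C:\alpha(u_i,t)=0\}$, for some $C\in\mathcal C_J$. By (B2),
it can adopt a wrong index only if $u_i$ is bad for $(X,J)$. Summing over blocks
and followers, (E1) has probability at most $3mTN^{-2}$.

\emph{Step 2: everyone is informed in time.} Condition on the past and on $a_0$.
Suppose that $a_0$ is rich and follower $i$ is uninformed. Consider four
independent events: the coordinator is in reply mode; $a_i=a_0$; no other
uninformed follower draws $a_0-1$ or $a_0$; and $u_i$ is not bad for
$(X(a_0),J)$. Together they have probability at least
$\frac12\cdot\frac1K\cdot e^{-2}\cdot\frac12\ge\frac1{30K}$.

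On these events, until it guesses, the coordinator observes $1$ exactly in the
rounds of $X(a_0)$ with $\alpha(u_i,t)=1$, and follower $i$ has no tests. Since
(B1) fails, the guess is made by the $4L$th element of $X(a_0)$. The candidates
include $u_i$, so by Lemma~\ref{lem:code}(i) the guess is right with probability
at least $1/L$. After a right guess, follower $i$ observes $1$ on $a_i$ exactly
in the rounds of $X(a_0)$ with $\alpha(u_i,t)=0$ and $\beta_J(u_i,t)=1$. There
are at least $L$ such rounds, again because (B1) fails. Hence $J$ passes all
tests and $i$ becomes informed.

Thus $i$ becomes informed with probability at least $p=1/(30KL)$ in each block
where $a_0$ is rich. If $k$ counts such blocks so far, then
$(1-p)^{-k}\ind\{i\text{ is uninformed}\}$ is a supermartingale. Every success
occurs on a rich arm. By Markov's inequality, (E2) has probability at most
$m(1-p)^{KL^2}\le me^{-L/30}\le mN^{-2}$.

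\emph{Step 3: the urn.} Fix an arm $a$. The total weight in the urn is at most
$K+KL^2\le2KL^2$. In a block where $a$ is rich, \eqref{eq:avoid} shows that a
success on $a$ has conditional probability at least
\[
 \frac{1+n(a)}{2KL^2}\cdot\frac12\cdot e^{-2}\ge\frac{1+n(a)}{30KL^2}.
\]
Such a success raises the harmonic sum $\sum_{k=1}^{n(a)}1/k$ by $1/(1+n(a))$.
So in every block where $a$ is rich, this sum grows by at least $1/(30KL^2)$ in
expectation. It never exceeds $1+\log(KL^2)\le L$. The expected number of blocks
in which $a$ is rich is therefore at most $30KL^3$, and
\begin{equation}\label{eq:urn}
 \E\sum_{\text{blocks up to }t_0}|X(a)|
 \le30KL^3\ell+12L\cdot2L\sqrt{KT}\le84\sqrt{KT}\,L^2 .
\end{equation}

\emph{Step 4: averaging over the schedule.} A round $t\le t_0$ with $r_t(a)=1$
belongs to $X(a)$ whenever $a\notin\{c_t,c_t+1\}$. The event $\{t\le t_0\}$ is
decided before round $t$, so it is independent of $c_t$. Since $1-2/K\ge1/3$,
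\eqref{eq:urn} gives $\E\sum_{t\le t_0}r_t(a)\le252\sqrt{KT}L^2$. The coins
$B_t$ affect no action before launch, so they are independent of $t_0$. Hence
$\E(\tau-1-t_0)\le1/h\le2\sqrt{KT}$. Summing over $a\in S$ proves the reward
bound.

The bits $H_t(\cdot)$ of rounds in which $\lambda_t$ is a DOWN line affect
neither $\tau$ nor any action before it. Condition on everything else. Each
decoding attempt then finds a consistent word with probability at most
$|\cW|2^{-L}$. So (E3) has probability at most $mT|\cW|2^{-L}\le N^{-2}$.
Altogether $\Pr(\mathcal E)\le(3mT+m+1)N^{-2}\le1/N$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a good code and a binary matrix $r$, and let $S$ be a best set for $r$. In
the actual run, put $\Lambda=mT$ if some follower ever adopts an index other
than $J$, and $\Lambda=\sum_t(r_t(S)-Y_t)$ otherwise. Let $F_{j,r}$ be the
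expectation of $\Lambda$ over the private randomness, given the table and $J=j$.
Then
\[
 R_T(r)\le\frac1M\sum_{j=1}^MF_{j,r}.
\]
Until a wrong index is adopted, no player reads a schedule other than
$\omega^J$. So $F_{j,r}$ is a function of $\omega^j$ alone, and
$F_{1,r},\dots,F_{M,r}$ are independent variables in $[-mT,mT]$.

\emph{The mean.} Fix $J=j$ and average over $\omega^j$ as well. The launch round
$\tau$ and the event $\mathcal E$ are determined by the rounds before $\tau$.
Given those rounds, the rest of $\omega^j$ has its original law. Outside
$\mathcal E$ we may therefore apply Proposition~\ref{prop:shared} to the rewards
$r_\tau,\dots,r_T$, padded with zero rounds. With Proposition~\ref{prop:init},
\[
 \E F_{j,r}\le\frac{mT}N+254\,m\sqrt{KT}\,L^2+500\,m^{3/2}\sqrt{KT}\,L^2
 \le755\,m^{3/2}\sqrt{KT}\,L^2 .
\]

\emph{One table for all matrices.} By~\eqref{eq:hoeffding}, the average of the
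$F_{j,r}$ exceeds its mean by more than $2mTN^{-2}\le1$ with probability at most
$e^{-2N}$. There are $2^{KT}\le e^N$ binary matrices. Together with
Lemma~\ref{lem:code}, this shows that with probability at least
$1-1/N-e^{-N}\ge1-2/N$ the table satisfies
\[
 R_T(r)\le756\,m^{3/2}\sqrt{KT}\,L^2\qquad\text{for all binary }r .
\]
By Section~\ref{sec:binary}, the same table gives the same bound for all
$r\in[0,1]^{T\times K}$. Since $L=48b_N$, this is the claimed inequality. The
operation count follows in the next section.
\end{proof}

\section{Computational and storage complexity}\label{sec:complexity}

As in~\cite{gan}, an exact arithmetic operation, a comparison and a uniform draw
from $[0,1)$ each have unit cost. The table has $O(M^2T+MT|\cW|)=O(N^{11})$
independent entries, each obtained from one uniform draw. Decoding a word,
guessing a key and adopting an index are exhaustive searches over $\cW$ or
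$[M]$. Rule (R1) scans at most $T$ rounds, and $\Round$ makes at most $K$ jumps.
Every floor and ceiling has a polynomially bounded value and can be found by
comparisons.

The scores are integers of polynomial magnitude, even after an error. So the
weights $w_a=e^{\eta G_t(a)}=(1+h/(mL))^{G_t(a)}$ need only arithmetic. Let
$e_k$ be the $k$th elementary symmetric polynomial, and let $w_{-a}$ be $w$
without its $a$th coordinate. Then $x_t(a)=w_ae_{m-1}(w_{-a})/e_m(w)$. The
recursion
\[
 e_k(w_1,\dots,w_n)=e_k(w_1,\dots,w_{n-1})+w_ne_{k-1}(w_1,\dots,w_{n-1})
\]
evaluates each of these polynomials in $O(Km)$ operations. Thus drawing the
table and playing all $T$ rounds take polynomial time and space.

\end{document}
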